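# How Many Observations Does Each Portfolio Need? Minimax Learning of Individualized Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study individualized decision-making when the action is discretized into $L$ levels and, as in Ding, Li and Song (2022), the effects of adjacent levels differ in only $r$ of the $d$ characteristics. We ask how many observations each level needs, and how this depends on the arrangement of the levels. The answer is governed by $\Gamma=\sum_R 1/N(R)$, where $N(R)$ is the smallest number of levels within $R$ steps of a level. With $m$ observations per level, a polynomial-time procedure has regret of order $\sqrt{r\Gamma\log (dL)\log L/m}$ on every connected graph of levels, with no model for the main effect. In high dimensions, this rate is minimax whenever balls of equal radius have comparable sizes. For portfolio grids, $\Gamma\asymp\log L$ with one risky asset and $\Gamma<2$ with two or more. In contrast, the global minimizer of the DROVE criterion can require order $rL$ observations per level, whatever the concave penalty and its tuning.

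## 1 Introduction

An individualized recommendation is a choice among many alternatives, most of which have been tried on few people. A physician chooses among doses and a financial adviser among portfolios. A finer menu can suit each person better, but it leaves fewer observations for each item.

For asset allocation, Ding, Li and Song (2022) address this difficulty with a structural assumption. They place the stock ratio on a grid and suppose that moving to an adjacent grid point changes the effects of only a few characteristics. Their method, DROVE, penalizes these changes. The changes accumulate along the grid, however. Two distant portfolios may differ in many more characteristics than there are observations on either one, and a decision rule must still compare them.

In this study, we determine how many observations each level needs under this assumption. We allow the levels to form any connected graph, which covers portfolios of several assets as well as a single stock ratio.

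### Related Literature

Methodologically, our study belongs to the work on decision rules with many action levels. Ding, Li and Song (2022) show that their criterion has a local optimum with the oracle property under a minimal signal condition. Their algorithm reaches it from an initial estimator that already separates zero from nonzero effects. Cai et al. (2021) and Zhu et al. (2025) merge levels into groups with a common effect. In our setting, no two levels need have the same effect.

Theoretically, the closest work is Richards, Negahban and Rebeschini (2021), who study regressions on a graph with sparse differences along the edges. Their guarantee with noise is for trees, and in our notation it asks for order $L^2r\log d$ observations at each non-root level. They also discuss adding up estimated differences along the edges, for which the error bound grows linearly in $L$. Huang et al. (2023) obtain minimax rates, up to logarithms, when every task is a sparse perturbation of one vector. This corresponds to a graph of bounded diameter. See also Bastani (2021), Li, Cai and Li (2022), and Li and Li (2026). Cho, Kley and Li (2024) estimate one sparse difference between two possibly dense regression vectors, and our basic step is an estimator of their type. We are not aware of an earlier characterization of the worst-level error or the regret in terms of the geometry of the graph.

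### Main Challenges and Our Contributions

A decision rule maximizes over the levels, so accuracy on average over the levels is not enough. Yet no level can be estimated from its own observations. It must borrow from levels at every distance, and each of them is biased in its own unknown set of correlated characteristics.

We make four contributions.

First, we propose COntrast Removal and Averaging over Levels (CORAL). Its squared error is of order $r\Gamma\log(dL)/m$ at all levels simultaneously, where $1\le\Gamma\le 1+\log L$. It needs no minimal signal condition and no knowledge of $r$ or the covariance matrix.

Second, we prove matching lower bounds for estimation and regret, including all logarithmic factors.

Third, we evaluate the rate for every portfolio grid. For a given number of levels, the case of one risky asset is strictly the hardest.

Finally, we show that global minimization of the DROVE criterion loses a factor of nearly $L$ in sample size. Its lasso version with two separate tuning parameters loses a factor of nearly $\sqrt L$.

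Section 2 describes the framework and Section 3 its statistical properties. Section 4 treats asset allocation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Statistical Learning Framework for a Graph of Actions

### 2.1 Model Setup

The levels $1,\dots,L$, with $L\ge2$, are the vertices of a connected graph. Each level is assigned at random to $m$ individuals, and $n=mL$. We observe characteristics $X_i\in\mathbb R^d$, a level $A_i$ and a reward

$$
Y_i=\mu(X_i)+\psi_{A_i}^TX_i+\varepsilon_i,\qquad \psi_1=0. \tag{2.1}
$$

We condition on the assignments. The pairs $(X_i,\varepsilon_i)$ are independent, the $X_i$ are copies of a vector $X$, and $E(\varepsilon_i\mid X_i)=0$. In the model of Ding, Li and Song (2022), the graph is a path and $\mu(x)=\psi_0^Tx$.

Write $\|Z\|_{sG}=\sup_{p\ge1}p^{-1/2}(E|Z|^p)^{1/p}$ for the sub-Gaussian norm, and $\|v\|_0$ for the number of nonzero entries of $v$.

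**Assumption 2.1.** For some $K\ge 1$, $\|v^TX\|_{sG}\le K\|v\|_2$ for all $v$, and $\Sigma=E(XX^T)\succeq K^{-1}I$. In addition, $\|\mu(X_i)+\varepsilon_i\|_{sG}\le\sigma$ for all $i$.

**Assumption 2.2.** For some integer $r\ge1$, $\|\psi_k-\psi_l\|_0\le r$ whenever $k$ and $l$ are adjacent.

The regret of a rule $\pi:\mathbb R^d\to\{1,\dots,L\}$ is

$$
\operatorname{Reg}(\pi)=E_X\Big(\max_k\psi_k^TX-\psi_{\pi(X)}^TX\Big),
$$

where $X$ is independent of the data.

Let $B(k,R)$ be the set of levels within graph distance $R$ of $k$, and let $\Delta$ be the diameter. Define

$$
N(R)=\min_k|B(k,R)|,\qquad \bar N(R)=\max_k|B(k,R)|,\qquad \Gamma=\sum_{R=0}^{\Delta-1}\frac1{N(R)}. \tag{2.2}
$$

Since $N(0)=1$ and $N(R)\ge R+1$ for $R\le\Delta$, we have $1\le\Gamma\le1+\log L$.

**Remark 2.1.** The effects of $r$ characteristics may change between distances $R$ and $R+1$ from level $k$. Only the observations in $B(k,R)$ are then informative about these effects at $k$. Adding the resulting variances over $R$ suggests the squared error $r\Gamma/m$. The difficulty is to attain it without knowing which characteristics change where.

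Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K$ unless stated otherwise.

### 2.2 Multiscale Pooling with Contrast Removal

Let $T\ge0$ be the largest integer with $16^T<L$. For $1\le t\le T$, let $R_t$ be the smallest $R$ with $N(R)\ge16^t$. Choose a maximal set of centers at mutual distances greater than $2R_t$, and assign each level to a nearest center. This gives a partition $\mathcal P_t$. Each cell contains the ball of radius $R_t$ about its center and lies in the ball of radius $2R_t$. Hence

$$
\text{each cell of }\mathcal P_t\text{ has at least }16^t\text{ levels, at mutual distances at most }4R_t. \tag{2.3}
$$

Let $\mathcal P_{T+1}$ be the partition with a single cell.

Let $\mathbf X$ be the $n\times d$ matrix of all observed characteristics. For $u\in\mathbb R^n$, let

$$
\operatorname{Lasso}(u,\lambda)\in\arg\min_v\ \frac1{2n}\|u-\mathbf Xv\|_2^2+\lambda\|v\|_1 .
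$$

The procedure takes pilot values $\tilde\psi_k$ that do not depend on the data and may all be zero. It also takes a number

$$
\tau\ge\max\Big(\sigma,\ \max_k\|\tilde\psi_k-\psi_k\|_2\Big).
$$

For an error probability $\alpha\in(0,1)$ and a large enough constant $C_0=C_0(K)$, set

$$
\ell=\log(dL/\alpha),\qquad \lambda_t=4^{-t}C_0\tau\sqrt{\ell/m}.
$$

**Algorithm: CORAL**

**Step I.** For each level $k$, form $u_k^{(0)}\in\mathbb R^n$ with entries
$$
u_{k,i}^{(0)}=\tilde\psi_k^TX_i+L\,\mathbf 1_{\{A_i=k\}}(Y_i-\tilde\psi_k^TX_i).
$$

**Step II.** For $t=0,\dots,T-1$ and each $k$, let $\mathcal C$ be the cell of $\mathcal P_{t+1}$ containing $k$. Compute
$$
\hat\delta_{kl}=\operatorname{Lasso}\big(u_l^{(t)}-u_k^{(t)},\lambda_t\big)\quad(l\in\mathcal C),\qquad
u_k^{(t+1)}=\frac1{|\mathcal C|}\sum_{l\in\mathcal C}\big(u_l^{(t)}-\mathbf X\hat\delta_{kl}\big).
$$

**Step III.** Output $\hat\psi_k=\operatorname{Lasso}(u_k^{(T)}-u_1^{(T)},\lambda_T)$ and $\hat\pi(x)\in\arg\max_k\hat\psi_k^Tx$.

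Step II turns the outcomes at level $l$ into approximate outcomes at level $k$ and averages them. The averages are less noisy, so the next stage can estimate contrasts between more distant levels. The algorithm solves at most $TL^2+L$ lasso problems, all with the same design.

**Remark 2.2.** Step I is the usual augmented inverse probability weighting (Dudík, Langford and Li, 2011). Subtracting a contrast to imitate the outcome under another action comes from structural nested models (Robins, 2004). If $\mathbf X^T\mathbf X/n=I$, Step II moves each $\mathbf X^Tu_k/n$ by the average of its clipped differences from the others. It then resembles centered clipping (Karimireddy, He and Jaggi, 2021), applied on growing neighborhoods as in adaptive weights smoothing (Polzehl and Spokoiny, 2000).

## 3 Statistical Properties

### 3.1 Theoretical Properties of Coefficient Estimation

We measure the contrasts met at stage $t$ by their capped $\ell_1$ size:

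$$
\rho_t=\max_{k,l\text{ in one cell of }\mathcal P_{t+1}}\ \sum_{j=1}^d\min\Big(1,\frac{|\psi_{k,j}-\psi_{l,j}|}{\lambda_t}\Big),\qquad H=\sum_{t=0}^T\frac{\rho_t}{16^{t}}.
$$

**Theorem 3.1.** *Under Assumption 2.1, if $m\ge C(1+H)\ell$, then with probability at least $1-\alpha$,*

$$
\max_k\|\hat\psi_k-\psi_k\|_2\le C\tau\sqrt{\frac{H\ell}{m}},\qquad
\operatorname{Reg}(\hat\pi)\le C\tau\sqrt{\frac{H\ell\log L}{m}}.
$$

*If Assumption 2.2 also holds, then $H\le70\,r\Gamma$.*

On a path, $\psi_L$ may have $r(L-1)$ nonzero entries. Theorem 3.1 estimates it consistently once $m\gg r\log L\log(dL)$, although this $m$ can be far smaller than the number of entries.

**Remark 3.1.** The theorem also covers smooth effects. On a path, suppose that at most $s$ characteristics have a treatment effect and that $\|\psi_k-\psi_l\|_1\le\omega|k-l|/L$. Then $\rho_t\lambda_t^2\le\min(s\lambda_t^2,\,64\,\omega 16^t\lambda_t/L)$. Summing the two geometric series bounds the squared error in Theorem 3.1 by $Cs^{1/3}(\omega\tau^2\ell/n)^{2/3}$. This depends on the grid only through $\ell$.

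With a zero pilot, $\tau$ includes the size of the treatment effects. Repeating the procedure removes this dependence.

**Proposition 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\max_k\|\psi_k\|_2\le2^F\sigma$ for an integer $F\ge1$. Split half of the observations at each level into $F$ equal folds. Run CORAL on fold $f=1,\dots,F$ with $\tau=2^{F-f+1}\sigma$, and then on the other half with $\tau=\sigma$. Start from the zero pilot and use each output as the next pilot. If $m\ge CFr\Gamma\ell$, then with probability at least $1-(F+1)\alpha$,*

$$
\max_k\|\hat\psi_k-\psi_k\|_2\le\epsilon_n:=C\sigma\sqrt{r\Gamma\ell/m}.
$$

*On this event, if all nonzero entries of the $\psi_k$ and of their adjacent differences exceed $4\epsilon_n$ in absolute value, thresholding the corresponding estimates at $2\epsilon_n$ identifies them exactly.*

For the treatment effects, this provides the separation of zero from nonzero effects that Ding, Li and Song (2022) require of an initial estimator. Suppose that $r$ is bounded, the minimal signal is of order $\sigma$, and $d$, $2^F$ and $1/\alpha$ are polynomial in $n$. Then Proposition 3.1 allows $L$ of order $n/\log^3n$ on every connected graph.

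### 3.2 Minimax Regret

Let $\mathcal M$ be the set of distributions satisfying (2.1), Assumptions 2.1 and 2.2, and $\max_k\|\psi_k\|_2\le\sigma$. The minimax regret $\mathcal R^*$ is the infimum of the numbers $x$ for which some learned rule satisfies

$$
\sup_{\mathcal M}P\{\operatorname{Reg}(\hat\pi)>x\}\le1/4 .
$$

The minimax estimation error $\mathcal E^*$ is defined in the same way, with the loss $\max_k\|\hat\psi_k-\psi_k\|_2$.

**Assumption 3.1.** $r\ge2$ and $d\ge\max(r^2,L^\gamma,d_0)$, where $\gamma>0$ is fixed and $d_0$ is a large absolute constant.

**Assumption 3.2.** $\bar N(R)\le\Lambda N(R)$ for all $R$.

Assumption 3.2 holds with $\Lambda=1$ on every vertex-transitive graph, and with a constant $\Lambda$ on rectangular grids of fixed dimension. Write

$$
\epsilon(x)=\sigma\min\Big\{1,\sqrt{rx\log d/m}\Big\}.
$$

**Theorem 3.2.** *Let Assumption 3.1 hold, and allow constants to depend on $\gamma$.*

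*(i) For every connected graph,*
$$
c\,\epsilon(1)\le\frac{\mathcal R^*}{\sqrt{\log L}}\le C\mathcal E^*\le C'\epsilon(\Gamma).
$$

*(ii) If Assumption 3.2 also holds, then, with constants that also depend on $\Lambda$,*
$$
\mathcal E^*\asymp\epsilon(\Gamma),\qquad \mathcal R^*\asymp\epsilon(\Gamma)\sqrt{\log L}.
$$

*The lower bounds already hold for $X\sim\mathcal N(0,I)$, Gaussian noise and a linear main effect.*

Under part (ii), for fixed $\sigma$, the effects can be estimated consistently if and only if $m\gg r\Gamma\log d$. The regret can be made to vanish if and only if $m\gg r\Gamma\log d\log L$.

## 4 Application to Asset Allocation

### 4.1 Portfolio Grids

Divide wealth into $U$ equal units, to be allocated among one riskless asset and $q$ risky assets. Two portfolios are adjacent if they differ by the transfer of one unit. Then $L=\binom{U+q}{q}$ and $\Delta=U$. The stock ratio grid of Ding, Li and Song (2022) is the case $q=1$.

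Starting from any portfolio, sell a fixed collection of $R\le U$ units and reinvest them in all possible ways. This produces $\binom{R+q}{q}$ distinct portfolios within distance $R$. For a portfolio held in a single asset, it produces the whole ball. Therefore

$$
\Gamma=\sum_{R=0}^{U-1}\binom{R+q}{q}^{-1}.
$$

For $q=1$, this is a harmonic sum and Assumption 3.2 holds with $\Lambda=2$. For $q\ge2$, it is less than $\sum_{R\ge0}\binom{R+2}{2}^{-1}=2$, so Theorem 3.2(i) is already sharp. This proves the following result.

**Proposition 4.1.** *Under Assumption 3.1, if $m\ge r\Gamma\log d$, then, with constants independent of $q$ and $U$,*

$$
\mathcal R^*\asymp\sigma\sqrt{\frac{rL\log d}{n}}\times
\begin{cases}\log L,&q=1,\\ \sqrt{\log L},&q\ge2.\end{cases}
$$

With two or more risky assets, $\mathcal E^*\asymp\sigma\sqrt{r\log d/m}$. The contrast between any two portfolios can thus be estimated at the rate for two adjacent ones, although it may involve $U$ times as many characteristics.

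Intermediate behavior also occurs. If a stock ratio with $L_1$ levels is crossed with a second ordered decision having $L_2\le L_1$ levels, then $N(R)\asymp(R+1)\min(R+1,L_2)$ for $R\le\Delta$. Hence $\Gamma\asymp1+L_2^{-1}\log(L_1/L_2)$.

### 4.2 Comparison with Penalized Regression

On the path, consider minimizing over $\phi_0,\phi_2,\dots,\phi_L\in\mathbb R^d$, with $\phi_1=0$, the criterion

$$
\sum_{i=1}^n\{Y_i-(\phi_0+\phi_{A_i})^TX_i\}^2+\sum_{k=0}^LP_1(\phi_k)+\sum_{k=2}^{L-1}P_2(\phi_{k+1}-\phi_k), \tag{4.1}
$$

where $P_a(v)=\sum_jp_a(|v_j|)$ for $a=1,2$. DROVE takes $p_1=p_2$ to be a folded concave penalty.

**Theorem 4.1.** *Let $r\ge2$ be even, $L\ge4$ and $d\ge2rL$. Let $X\sim\mathcal N(0,I)$, $\mu=0$, and let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $X$, with $0\le\sigma\le1$. There are effects satisfying Assumption 2.2 and $\max_k\|\psi_k\|_2\le1$ for which each of the following holds with probability at least $0.9$. Here $c$ is an absolute constant.*

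*(i) Suppose $m\le crL$. For all concave nondecreasing $p_1=p_2\not\equiv0$ with $p_1(0)=0$, every global minimizer of (4.1) has $\max_{k\ge2}\|\hat\phi_k-\psi_k\|_2>1/10$.*

*(ii) Suppose $m\le cr\sqrt L$. The same conclusion holds for all $p_1(x)=\kappa_1x$ and $p_2(x)=\kappa_2x$ with $\kappa_1,\kappa_2\ge0$ not both zero.*

**Remark 4.1.** The events in Theorem 4.1 do not depend on the penalty, so data-driven tuning does not help. Nor is the failure caused by weak signals. With $\sigma=(rL)^{-1/2}$, every nonzero effect and difference in the example is at least $\sigma$. Proposition 3.1 then recovers the pattern exactly once $m\ge Cr\ell\log L\log(rL)$.

Theorem 4.1 concerns global minimizers, so it does not contradict the existence of a good local one. A square-root barrier like that in (ii) is known for total variation minimization with dense Gaussian measurements (Cai and Xu, 2015).

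## 5 Conclusion and Discussion

When adjacent actions have sparsely different effects, the cost of learning an individualized rule is determined by how fast neighborhoods of actions grow. Each level needs about $\Gamma$ times the observations required to compare it with one neighbor. This factor is logarithmic for a single stock ratio and bounded for portfolios of several risky assets.

The analysis uses randomization in an essential way, since all levels share one Gram matrix. The constants have not been optimized, and we make no claim about performance on grids as small as the eleven levels used by Ding, Li and Song (2022). For graphs that violate Assumption 3.2, our upper and lower bounds can differ by a factor $\sqrt\Gamma\le\sqrt{1+\log L}$. The exact rate for such graphs, and the extension to observational data, are left open.

## Appendix A: Proofs of the Upper Bounds

Write $S=\mathbf X^T\mathbf X/n$, $\|v\|_S^2=v^TSv$ and $\nu=E\{X\mu(X)\}$. Define

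$$
z_k^{(0)}=\mathbf X^Tu_k^{(0)}/n-\nu-S\psi_k .
$$

For $1\le t\le T$, let $z_k^{(t)}$ be the average of $z_l^{(t-1)}$ over the cell of $\mathcal P_t$ containing $k$.

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2). For independent centered $Z_i$ with sub-exponential norms at most $b$,

$$
P\Big(\Big|\sum_i a_iZ_i\Big|>x\Big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{b^2\|a\|_2^2},\frac{x}{b\|a\|_\infty}\Big)\Big\}.
$$

The sub-exponential norm of a product is at most a constant times the product of the sub-Gaussian norms.

**Lemma A.1.** *If $m\ge C\ell$, then with probability at least $1-\alpha$,*

$$
\|z_k^{(t)}\|_\infty\le\lambda_t/40\quad\text{for all }k\text{ and }0\le t\le T, \tag{A.1}
$$

$$
\|v\|_2\le C_1\big(\|v\|_S+\sqrt{\ell/n}\,\|v\|_1\big)\quad\text{for all }v\in\mathbb R^d, \tag{A.2}
$$

*where $C_1$ depends only on $K$.*

*Proof.* Averaging within the cells of a partition is a doubly stochastic operation. By (2.3), the matrix for $\mathcal P_t$ has entries at most $16^{-t}$. Multiplying it on the right by doubly stochastic matrices preserves this bound. Thus $z_k^{(t)}=\sum_la_lz_l^{(0)}$ for a nonrandom probability vector $a$ with $\max_la_l\le16^{-t}$.

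Put $h_l=\psi_l-\tilde\psi_l$ and

$$
\xi_i=X_i\{\mu(X_i)+\varepsilon_i+h_{A_i}^TX_i\}-\nu-\Sigma h_{A_i}.
$$

The $\xi_i$ are independent and centered, and their coordinates have sub-exponential norm at most $C\tau$. By Step I,

$$
z_k^{(t)}=\sum_{i=1}^n\frac{a_{A_i}}{m}\xi_i-(S-\Sigma)\sum_la_lh_l .
$$

In the first sum, the largest weight and the sum of squared weights are both at most $1/(16^tm)$. The second term is an average of $n\ge16^tm$ independent centered vectors, whose coordinates also have sub-exponential norm at most $C\tau$. For large $C_0$, each coordinate of $z_k^{(t)}$ therefore exceeds $\lambda_t/40$ in absolute value with probability at most $4e^{-5\ell}$. A union bound over at most $dL^2$ choices of coordinate, $k$ and $t$ shows that (A.1) fails with probability at most $\alpha/2$.

The proof of (A.2) is standard; compare Loh and Wainwright (2012). Let $s_0=\lfloor c'n/\ell\rfloor\ge1$ for a small constant $c'$. Bernstein's inequality on $1/4$-nets gives $|v^T(S-\Sigma)v'|\le1/(4K)$ for all $s_0$-sparse unit vectors $v,v'$, except with probability $2(9d)^{2s_0}e^{-cn}\le\alpha/2$.

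Split an arbitrary $v$ into blocks of $s_0$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt{s_0}$. Hence

$$
\|v\|_S^2\ge\frac{\|v\|_2^2}{K}-\frac{(\|v\|_2+\|v\|_1/\sqrt{s_0})^2}{4K}\ge\frac{\|v\|_2^2-\|v\|_1^2/s_0}{2K},
$$

which implies (A.2). ∎

The rest of the proof of Theorem 3.1 is deterministic. The next lemma shows that the lasso barely enlarges a perturbation of its target, when the perturbation is measured in $\ell_1$.

**Lemma A.2.** *Assume (A.2). Suppose $\mathbf X^Tu/n=S(\delta+w)+z$, where*

$$
\|z\|_\infty\le\lambda/20,\qquad \sum_j\min(1,|\delta_j|/\lambda)\le\rho,\qquad C_1\sqrt{\rho\ell/n}\le1/40 .
$$

*Then $e=\operatorname{Lasso}(u,\lambda)-\delta$ satisfies*

$$
\|S(e-w)\|_\infty\le2\lambda,\qquad \|e\|_1\le\tfrac54\|w\|_1+C\rho\lambda .
$$

*Proof.* Put $v=e-w$. By optimality, $(z-Sv)/\lambda$ is a subgradient of the $\ell_1$ norm at $\delta+e$. This gives the first claim. Taking the inner product with $v$ gives

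$$
\|v\|_S^2\le\frac\lambda{20}\|v\|_1+\lambda\big(\|\delta+w\|_1-\|\delta+e\|_1\big). \tag{A.3}
$$

Let $I=\{j:|\delta_j|>\lambda\}$, so that $|I|\le\rho$ and $\|\delta_{I^c}\|_1\le\rho\lambda$. For $j\in I$,

$$
|\delta_j+w_j|-|\delta_j+e_j|\le|v_j|\le2|v_j|+|w_j|-|e_j| .
$$

For $j\notin I$, the left side is at most $2|\delta_j|+|w_j|-|e_j|$. The difference of norms in (A.3) is therefore at most $2\|v_I\|_1+2\rho\lambda+\|w\|_1-\|e\|_1$. By (A.2),

$$
2\lambda\|v_I\|_1\le2\lambda\sqrt\rho\,\|v\|_2\le\|v\|_S^2+C_1^2\rho\lambda^2+\frac\lambda{20}\|v\|_1 .
$$

Substituting in (A.3) and using $\|v\|_1\le\|e\|_1+\|w\|_1$ yields

$$
\tfrac9{10}\|e\|_1\le\tfrac{11}{10}\|w\|_1+(C_1^2+2)\rho\lambda .
$$

The second claim follows because $11/9<5/4$. ∎

**Proof of Theorem 3.1.** Work on the event of Lemma A.1, and put

$$
\Phi=\sum_{t=0}^T\rho_t\lambda_t^2=C_0^2\tau^2H\ell/m .
$$

Since $\rho_t\le16^tH\le LH$, we have $\rho_t\ell/n\le H\ell/m$. The last condition of Lemma A.2 thus holds for every $\rho_t$.

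*Step 1: a decomposition.* We construct vectors $w_k^{(t)}$, with $w_k^{(0)}=0$, such that

$$
\mathbf X^Tu_k^{(t)}/n=\nu+S\big(\psi_k+w_k^{(t)}\big)+z_k^{(t)}. \tag{A.4}
$$

Suppose this holds at stage $t<T$. The vector $\nu$ cancels in differences. For $l$ in the cell $\mathcal C$ of $k$, Lemma A.2 therefore applies to $u_l^{(t)}-u_k^{(t)}$ with

$$
\delta=\psi_l-\psi_k,\qquad w=w_l^{(t)}-w_k^{(t)},\qquad z=z_l^{(t)}-z_k^{(t)} .
$$

Let $e_{kl}=\hat\delta_{kl}-(\psi_l-\psi_k)$. By Step II, (A.4) holds at stage $t+1$ with

$$
w_k^{(t+1)}=\frac1{|\mathcal C|}\sum_{l\in\mathcal C}\big(w_l^{(t)}-e_{kl}\big).
$$

Write $W_t=\max_k\|w_k^{(t)}\|_1$. The two conclusions of Lemma A.2 give

$$
\big\|S\big(w_k^{(t+1)}-w_k^{(t)}\big)\big\|_\infty\le2\lambda_t,\qquad W_{t+1}\le\tfrac72W_t+C\rho_t\lambda_t. \tag{A.5}
$$

*Step 2: the accumulated bias.* Because $\lambda_{t+1}=\lambda_t/4$, (A.5) implies $\lambda_{t+1}W_{t+1}\le\frac78\lambda_tW_t+C\rho_t\lambda_t^2$. Summing over $t$ and using $W_0=0$,

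$$
\sum_{t=0}^T\lambda_tW_t\le C\Phi. \tag{A.6}
$$

By (A.5) and Hölder's inequality,

$$
\|w_k^{(t+1)}\|_S^2-\|w_k^{(t)}\|_S^2=\big(w_k^{(t+1)}+w_k^{(t)}\big)^TS\big(w_k^{(t+1)}-w_k^{(t)}\big)\le8\lambda_{t+1}W_{t+1}+2\lambda_tW_t .
$$

The left side telescopes. By (A.6), $\max_k\|w_k^{(T)}\|_S^2\le C\Phi$.

*Step 3: the output.* Apply Lemma A.2 to Step III, with $e=\hat\psi_k-\psi_k$ and $w=w_k^{(T)}-w_1^{(T)}$. Together with (A.6), it gives $\lambda_T(\|e\|_1+\|w\|_1)\le C\Phi$, and hence

$$
\|e-w\|_S^2\le2\lambda_T\|e-w\|_1\le C\Phi .
$$

By Step 2, $\|e\|_S\le C\sqrt\Phi$. Since $16^T<L$, we have $\lambda_T\ge C_0\tau\sqrt{\ell/n}$. Consequently,

$$
\sqrt{\ell/n}\,\|e\|_1\le\frac{C\Phi}{C_0\tau}=C\sqrt\Phi\sqrt{H\ell/m}\le C\sqrt\Phi .
$$

Now (A.2) gives $\|e\|_2\le C\sqrt\Phi$, which is the estimation bound.

For any estimates and their maximizing rule, the sub-Gaussian maximal inequality gives

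$$
\operatorname{Reg}(\hat\pi)\le2E_X\max_k|(\hat\psi_k-\psi_k)^TX|\le C\sqrt{\log L}\,\max_k\|\hat\psi_k-\psi_k\|_2. \tag{A.7}
$$

This proves the regret bound.

*Step 4: the bound on $H$.* The number of integers $0\le R<\Delta$ with $N(R)<16^{t+1}$ equals $R_{t+1}$ if $t<T$, and equals $\Delta$ if $t=T$. By (2.3) and Assumption 2.2, $\rho_t$ is at most $4r$ times this number. Therefore

$$
H\le4r\sum_{R<\Delta}\ \sum_{t:\,16^{t+1}>N(R)}16^{-t}\le4r\cdot\frac{256}{15}\,\Gamma\le70\,r\Gamma .\qquad∎
$$

**Proof of Proposition 3.1.** Condition on the earlier folds, so that the pilot is nonrandom. Each fold has at least a large constant times $r\Gamma\ell$ observations per level. If the pilot error is at most $\tau$, Theorem 3.1 bounds the new error by $\tau/2$ with probability at least $1-\alpha$. After $F$ folds the error is at most $\sigma$, and one more application gives $\epsilon_n$. Every effect and every difference is then estimated to within $2\epsilon_n$, which proves the last claim. ∎

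## Appendix B: Proof of Theorem 3.2

The upper bound on $\mathcal E^*$ follows from Theorem 3.1 with a zero pilot, $\tau=\sigma$ and $\alpha=1/4$, because $\ell\le C\log d$. When $m<Cr\Gamma\log d$, use $\hat\psi_k=0$ instead. Inequality (A.7) gives $\mathcal R^*\le C\sqrt{\log L}\,\mathcal E^*$. It remains to bound $\mathcal R^*$ from below.

*Step 1: disjoint balls.* Put $M=\min(L,d)^{1/40}$. Then $1<M\le\sqrt L$ and $\log M\ge c\log L$. Let $R_*$ be the largest positive integer with $\bar N(2R_*-2)\le M$. Connectedness gives $R_*\le M$. Set

$$
\bar\Gamma=\sum_{R=0}^{R_*-1}\frac1{\bar N(R)}\ge1 .
$$

A maximal set of levels at mutual distances greater than $2R_*-2$ has at least $L/M\ge M$ elements. Choose $J=\lceil M\rceil\ge2$ of them, say $k_1,\dots,k_J$. The balls $B(k_i,R_*-1)$ are disjoint and contain at most $2M^2$ levels in total.

*Step 2: a prior.* For each $i\le J$ and $R<R_*$, attach $\lfloor r/2\rfloor$ *components* to the ball $B(k_i,R)$. There are at most $rM^2\le d^{11/20}$ components. For $d\ge d_0$, we can give each its own block of $D=\lceil d^{2/5}\rceil$ coordinates. Put

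$$
\sigma_0=\sigma/2,\qquad m'=\max(m,\,r\bar\Gamma\log d),\qquad \theta_R^2=\frac{\sigma_0^2\log D}{4m'\bar N(R)}.
$$

Each component independently selects a uniform coordinate $j$ from its block. It sets $\beta_{k,j}=\theta_R$ for all $k$ in its ball. All other entries of $\beta_1,\dots,\beta_L$ are zero. Generate $Y=\beta_A^TX+\varepsilon$ with independent $X\sim\mathcal N(0,I)$ and $\varepsilon\sim\mathcal N(0,\sigma_0^2)$.

The vectors $\beta_{k_1},\dots,\beta_{k_J}$ are orthogonal and have a common norm $\zeta$, where

$$
\zeta^2=\frac{\lfloor r/2\rfloor\bar\Gamma\sigma_0^2\log D}{4m'}\le\frac{\sigma_0^2}8,\qquad \zeta\ge c\,\epsilon(\bar\Gamma).
$$

Every $\beta_k$ has norm at most $\zeta$.

An edge meets at most two of the disjoint balls. For each corresponding center, at most one radius separates the endpoints of the edge. Adjacent levels therefore differ in at most $r$ coordinates. With $\mu(x)=\beta_1^Tx$ and $\psi_k=\beta_k-\beta_1$, every draw belongs to $\mathcal M$.

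*Step 3: the posterior mean is small.* Fix a component of radius $R$, and reveal the selections of all the others. Its ball contains $n_B\le m'\bar N(R)$ observations. Let $Z_j$ be the likelihood ratio for the selection $j$ against the model without this component, and let $E_0$ denote expectation in that model. Since $\theta_R^2\le\sigma_0^2/4$,

$$
E_0Z_j^2=(1-2\theta_R^2/\sigma_0^2)^{-n_B/2}\le\exp(2n_B\theta_R^2/\sigma_0^2)\le D^{1/2}.
$$

The posterior probabilities are $\varpi_j=Z_j/\sum_{j'}Z_{j'}$, and

$$
E\sum_j\varpi_j^2\le E\max_j\varpi_j=D^{-1}E_0\max_jZ_j\le D^{-1}\Big(\sum_jE_0Z_j^2\Big)^{1/2}\le D^{-1/4}.
$$

By Jensen's inequality, the bound on $E\sum_j\varpi_j^2$ also holds for the posterior given the data alone. The blocks are disjoint, so $\bar\beta_k=E(\beta_k\mid\text{data})$ satisfies

$$
\sum_kE\|\bar\beta_k\|_2^2\le2M^2D^{-1/4}\zeta^2\le2d^{-1/20}\zeta^2. \tag{B.1}
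$$

*Step 4: the regret.* Let $V(\pi)=E_X\beta_{\pi(X)}^TX$ and $V^*=E_X\max_k\beta_k^TX$, so that $\operatorname{Reg}(\pi)=V^*-V(\pi)$. By permutation symmetry, $V^*$ is the same for all draws. It is at least $\zeta$ times the expected maximum of $J$ independent standard normal variables. Thus

$$
V^*\ge\zeta/2,\qquad V^*\ge c\,\zeta\sqrt{\log L}.
$$

For any learned rule, (B.1) and $d\ge d_0$ give

$$
EV(\hat\pi)=E\big(\bar\beta_{\hat\pi(X)}^TX\big)\le\Big(\sum_kE\|\bar\beta_k\|_2^2\Big)^{1/2}\le V^*/4 .
$$

Since $X$ is symmetric, $V(\hat\pi)+V^*\ge0$. Markov's inequality applied to this variable gives $P\{V(\hat\pi)\ge3V^*/4\}\le5/7$. For some draw, the regret therefore exceeds $V^*/4$ with probability at least $2/7>1/4$. We conclude that

$$
\mathcal R^*\ge c\,\epsilon(\bar\Gamma)\sqrt{\log L}.
$$

Since $\bar\Gamma\ge1$, this proves (i).

*Step 5: $\bar\Gamma\ge c\Gamma$ under Assumption 3.2.* Let $f(R)=(R+1)/N(R)$. We first show that

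$$
f(R)\le4f(R')\qquad\text{for }0\le R'\le R\le\Delta. \tag{B.2}
$$

This is immediate if $R'>R/2$. Otherwise, fix $k$ and take a geodesic from $k$ of length at least $\Delta/2$. Consider its points whose distances from $k$ are multiples of $2R'+1$ and at most $R/2$. There are at least $(R+1)/(4R'+2)$ of them. The balls of radius $R'$ about these points are disjoint and lie in $B(k,R)$, which proves (B.2).

Put $\Gamma_*=\sum_{R<R_*}1/N(R)$, so that $1\le\Gamma_*\le\Lambda\bar\Gamma$. Because $N$ is nondecreasing, the terms of $\Gamma$ with $R<2R_*$ sum to at most $2\Gamma_*$. If there are further terms, then $2R_*<\Delta$, and by (B.2) they sum to at most $4f(2R_*)\log L$. There are two cases.

- If $R_*\le\sqrt M$, the maximality of $R_*$ gives $N(2R_*)>M/\Lambda$. Hence $f(2R_*)\log L\le3\Lambda M^{-1/2}\log L\le C\Lambda$.
- If $R_*>\sqrt M$, then (B.2) gives $\Gamma_*\ge\frac14f(2R_*)\log R_*\ge cf(2R_*)\log L$.

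In both cases $\Gamma\le C\Lambda\Gamma_*\le C\Lambda^2\bar\Gamma$, which proves (ii). ∎

## Appendix C: Proof of Theorem 4.1

We show that some exact fit of the data has a smaller penalty than any accurate estimate.

*Step 1: the effects.* Take two disjoint blocks of $(L-1)r/2$ and $r/2$ coordinates. In the first block, let the first $(k-1)r/2$ entries of $\psi_k$ equal $(rL)^{-1/2}$. In the second, let all entries equal $r^{-1/2}$ when $k$ is even. All other entries are zero. Then $\psi_1=0$, $\|\psi_k\|_2\le1$, and Assumption 2.2 holds. At least $rL$ characteristics have no effect.

*Step 2: accurate estimates have a large penalty.* Suppose $\|\phi_k-\psi_k\|_2\le1/10$ for all $k\ge2$.

At least $L/3$ levels have $rL/4$ or more nonzero true entries in the first block. At each such level, at most $rL/25$ of these entries are missed by more than half their value, which leaves at least $rL/5$.

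Each of the $L-2\ge L/2$ penalized differences has error at most $1/5$. At most $4r/25$ of its $r/2$ entries in the second block are missed by more than half their value, which leaves at least $r/3$. The penalty in (4.1) is therefore at least

$$
\frac{rL^2}{15}\,p_1\Big(\frac1{2\sqrt{rL}}\Big)+\frac{rL}6\,p_2\Big(\frac1{2\sqrt r}\Big). \tag{C.1}
$$

*Step 3: an exact fit.* Let $G$ be an $n'\times d'$ standard Gaussian matrix independent of $y$, with $d'>n'+1$. By the formula for the inverse Wishart mean, the minimum-norm solution of $Gv=y$ satisfies $E\|v\|_2^2=E\|y\|_2^2/(d'-n'-1)$.

Fit the $m$ rewards at level 1 in this way, using $3m$ characteristics with no effect. Call the result $\phi_0$. Then $E\|\phi_0\|_2^2\le1$.

Let $b=1$ in part (i) and $b=\lfloor\sqrt L\rfloor$ in part (ii). Divide the levels $2,\dots,L$ into at most $2L/b$ runs of at most $b$ consecutive levels. On run $g$, fit the values $Y_i-\phi_0^TX_i$ exactly by one minimum-norm vector $v_g$, using a fixed set of $3mb$ further characteristics with no effect. Enough are available, since $mb\le crL$. Set $\phi_k=v_g$ throughout the run. The residual sum of squares is zero.

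The values being fitted have second moments at most 3 and are independent of the columns used. Hence $E\|v_g\|_2^2\le3$. By Markov's inequality, with probability at least $0.9$,

$$
\|\phi_0\|_2^2\le20,\qquad \sum_g\|v_g\|_2^2\le120L/b. \tag{C.2}
$$

This event does not involve the penalty.

*Step 4: comparison.* In part (i), write $p=p_1=p_2$. This function is subadditive and positive on $(0,\infty)$, and $p(x)/x$ is nonincreasing. The exact fit uses $3mL$ entries, whose squares sum to at most $140L$ by (C.2). By subadditivity and Jensen's inequality, its penalty is at most

$$
9mL\,p\Big(\frac7{\sqrt m}\Big)\le126\,L\sqrt{mrL}\ p\Big(\frac1{2\sqrt{rL}}\Big).
$$

For $m\le crL$ with $c$ small, this is strictly less than (C.1).

In part (ii), the Cauchy–Schwarz inequality and (C.2) give $\|\phi_0\|_1\le C\sqrt m$ and $\sum_g\|v_g\|_1\le CL\sqrt{m/b}$. The penalty of the exact fit is thus at most

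$$
CL\big(\kappa_1\sqrt{mb}+\kappa_2\sqrt{m/b}\big).
$$

Expression (C.1) equals $L(\kappa_1\sqrt{rL}/30+\kappa_2\sqrt r/12)$. Since $mb\le crL$ and $m/b\le2cr$, the exact fit again has a strictly smaller penalty when $c$ is small.

In both parts, no estimate within $1/10$ of the true effects at every level minimizes (4.1). ∎
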